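# SEMIPARAMETRIC SELECTION OF PARTIALLY LINEAR AUTOREGRESSIONS WHEN THE ERRORS HAVE UNKNOWN SERIAL CORRELATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Methods for choosing the linear and nonlinear lags of a partially linear autoregression usually take the errors to be martingale differences. With serially correlated errors every lag may be endogenous, and the lags of a linear Gaussian model cannot be identified at all. We show that nonlinearity can remove this obstacle without instruments. Let the recursion be exponentially stable, and let the errors be a smooth, increasing, bi-Lipschitz function of an ergodic stationary Gaussian process with an otherwise arbitrary unknown spectrum. Then the autoregression of least order is unique up to an additive constant. It is the true one unless the errors are Gaussian and the true equation has a linear common factor. Given a bound on the regularity constants, a penalty function method selects both of its lag sets consistently, with no mixing condition and no bound on the order. We also treat infinite-order autoregressive errors with polynomially decaying coefficients. For smooth models of bounded order without a common factor, and under tail and density conditions, penalized least squares is then consistent without the stability condition.

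*Key words and phrases:* Common factor, endogeneity, Gaussian process, identification, model selection, partially linear model, penalty function.

## 1. Introduction

A central task in nonlinear time series analysis is to find which lags drive the system, and which of them act linearly. Cheng and Tong (1992) and Yao and Tong (1994) proved that leave-one-out cross-validation selects the lags of a nonparametric model consistently. Gao and Tong (2004) treated partially linear models. Dong, Gao and Tong (2007) combined cross-validation with the penalty function of Zheng and Loh (1995, 1997), so that all the data could be used for fitting. Mendes (2026) gives a recent treatment of penalized order selection under dependence.

The criterion of Dong, Gao and Tong (2007), like its predecessors, looks for the lags in the conditional mean. These are the lags of the system when the errors are martingale differences, as those authors assume. If the disturbances are persistent, the conditional mean mixes the dynamics of the system with those of the disturbances, and the wrong lags are chosen however large the sample is. For a linear Gaussian autoregression there is no remedy. Every linear filter of the series is again stationary and Gaussian, so the data are compatible with any coefficients.

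We ask whether the partially linear model has the same defect. Consider

$$Y_t=\sum_{j\in A}\beta_jY_{t-j}+\phi(Y_{t-j},\,j\in D)+u_t, \tag{1.1}$$

where the disjoint sets $A$ and $D$, the coefficients, the function $\phi$ and the serial correlation of $\{u_t\}$ are all unknown. One might expect the linear part, at least, to be confounded with that correlation. Our results show that it usually is not.

1. Suppose that the recursion is exponentially stable and that $u_t$ is an unknown smooth, increasing, bi-Lipschitz function of an ergodic Gaussian process. Then the representation of least order is unique up to a constant. Theorem 2.1 gives a necessary and sufficient condition for it to be the true one. The condition always holds when there is exactly one nonlinear lag.
2. In the same class, given a bound on the regularity constants, a single criterion selects the sets $(A,D)$ of that representation consistently for every spectrum (Theorem 2.2). The errors may have long memory, be non-invertible, or be perfectly predictable.
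3. For infinite-order autoregressive errors, penalized least squares is consistent without the stability condition (Theorem 2.3). This needs smoothness, tail, density and decay conditions, a bound on the order, and the absence of a common factor. If the error coefficients decay fast enough, the function is estimated on compact sets, up to a constant, at the regression rate of Stone (1982) apart from logarithms. The loss of rate found with nonparametric instrumental variables (Hall and Horowitz (2005)) does not occur.

Some restriction on the errors is unavoidable, since otherwise one could take $u_t=Y_t$. In the first two results the restriction is on their copula, and their autocorrelations are limited only by ergodicity.

Common factor restrictions in linear equations go back to Sargan (see Sargan (1980)). Xiao, Linton, Carroll and Mammen (2003), Linton and Mammen (2008) and Jensen and Koopman (2026) use filtering in nonlinear regression on covariates with correlated errors. Our least squares criterion uses the same device, although here the arguments of $\phi$ are endogenous. Escanciano, Jacho-Chávez and Lewbel (2016) obtain identification from nonlinearity in two-step models. Panloup, Tindel and Varvenne (2020) estimate a parametric drift under fractional noise. We know of no earlier identification or selection theorem for (1.1) with both $\phi$ and the error spectrum unspecified.

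The main tool is a rigidity result, Lemma A.2. It says that a monotone causal map from one stationary Gaussian process to another must be linear, provided that the map and its inverse are regular with exponentially fading memory and the spectrum has infinite support. For processes with a nonzero innovation this is close to the uniqueness of the triangular transformation of Rosenblatt (1952). Our proof needs no innovation. It applies the Gaussian identity of Bussgang (1952) and Stein (1981) in both directions and uses analytic continuation. Rigidity of a different kind, for special spectra, is studied by Lemańczyk, Parreau and Thouvenot (2000).

Section 2 gives the criteria and the theorems, and Section 3 gives examples. The remaining assumptions and all proofs are in the Appendix.

## 2. Identification and the Penalty Function Method

We begin with notation. Let $B$ be the backshift operator. For a continuous function $f$ on $\boldsymbol R^p$ and a real sequence $y=(y_t)_{t\in\boldsymbol Z}$, put

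$$r_t^f(y)=y_t-f(y_{t-1},\ldots,y_{t-p}).$$

Suppose that $f(x)-\beta_jx_j$ does not depend on $x_j$ for some $\beta_j$. We call lag $j$ *linear* if $\beta_j\ne0$ and *irrelevant* if $\beta_j=0$. All other lags are *nonlinear*. The *order* $p(f)$ is the largest lag that is not irrelevant, and is zero if $f$ is constant. If $A$ and $D$ are the sets of linear and nonlinear lags, then

$$f(x)=\sum_{j\in A}\beta_jx_j+\phi(x_D). \tag{2.1}$$

Let $L\ge2$ and $\eta=1-1/L$. A pair $\theta=(f,G)$, with $G:\boldsymbol R\to\boldsymbol R$, is *$L$-regular* if it has the following three properties.

(a) $|f(0)|\le L$ and $|f(x)-f(x')|\le L\max_j|x_j-x_j'|$.

(b) Any sequences $y,y'$ that vanish at all sufficiently negative times satisfy

$$|y_t-y_t'|\le L\sum_{j\ge0}\eta^j\,|r^f_{t-j}(y)-r^f_{t-j}(y')|. \tag{2.2}$$

(c) $|G(0)|\le L$, $1/L\le G'\le L$, and $G'$ is $L$-Lipschitz.

Property (b) is exponential stability. It holds for some $L$ if $|f(x)-f(x')|\le\sum_jl_j|x_j-x_j'|$ with $\sum_jl_j<1$. It also holds if $f$ is a stable linear autoregression plus a function with a small enough Lipschitz constant.

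A *representation* of $\{Y_t\}$ is a pair $(f,G)$, $L$-regular for some $L$, such that $\{G(r_t^f(Y))\}$ is a Gaussian process. When $G$ is affine, the errors $u_t=r_t^f(Y)$ are themselves Gaussian.

**Assumption 2.1.** The process $\{Y_t\}$ is strictly stationary with finite variance. It has a representation $\theta_*=(f_*,G_*)$ in which $\xi_t=G_*(r^{f_*}_t(Y))$ is ergodic and has positive variance.

By Lemma A.1, every regular pair and every such Gaussian process generate a series of this kind. We write $A_*$, $D_*$ and $p_*$ for the linear lags, the nonlinear lags and the order of $f_*$.

If $y$ and $y'$ differ only at time $0$, define the *response polynomial*

$$P^f(z)=\sum_{t\ge0}\{r_t^f(y')-r_t^f(y)\}z^t. \tag{2.3}$$

Its constant term is $y_0'-y_0$. Let $V_f$ be the real linear span of all these polynomials. The largest degree in $V_f$ is $p(f)$. We say that $f$ has a *common factor* if the members of $V_f$ have a common complex zero. The proof of Theorem 2.1 shows that $r^f$ is then, up to a constant, a polynomial in $B$ applied to an equation of lower order.

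**Assumption 2.2.** Either $G_*$ is not affine, or $f_*$ has no common factor.

**Remark 2.1.** A nonconstant linear $f$ has the common factor $1-\sum_j\beta_jz^j$. Suppose instead that $k$ is the only nonlinear lag. The difference quotients of $\phi$ are not all equal, so $V_f$ contains $z^k$. It also contains a polynomial with a nonzero constant term. Hence there is no common factor, whatever the linear part and however slight the nonlinearity.

**Theorem 2.1.** *Let Assumption 2.1 hold.*

(i) *Suppose that Assumption 2.2 holds, and let $(g,\tilde G)$ be any representation of $\{Y_t\}$. Then either $g-f_*$ is constant, or $p(g)>p_*$. In the second case $G_*$ is affine, and $r^g-c(B)r^{f_*}$ is constant for a nonconstant polynomial $c$.*

(ii) *If Assumption 2.2 fails, there is a representation of order less than $p_*$ that satisfies Assumptions 2.1 and 2.2.*

Thus Assumption 2.2 says exactly that the true model has least order. Under it, the law of the series determines $A_*$, $D_*$, the linear coefficients, and $\phi$ up to a constant.

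We now construct a selection criterion. Let $N=N_T\to\infty$, and index the observations as $Y_{1-2N},\ldots,Y_T$, so that the first $2N$ serve as initial values. The candidates are the pairs of disjoint, possibly empty, subsets $A,D$ of $\{1,\ldots,N\}$. With $\max\emptyset=0$, put

$$m(A,D)=\max(A\cup D),\qquad \kappa(A,D)=m(A,D)^2+|A\cup D|+|D|. \tag{2.4}$$

Since $m^2+2m<(m+1)^2$, a candidate of lower order always has a smaller $\kappa$.

Fix $L$. Let $\Theta_p$ be the set of $L$-regular pairs of order at most $p$, and let $\Theta(A,D)$ be the set of $L$-regular pairs with $f$ of the form (2.1). For $\theta=(f,G)$ define

$$x_t(\theta)=G(r_t^f(Y))-G(r^f_{t-1}(Y)).$$

We measure fit by the distance of these residuals from a Gaussian process, using characteristic functions as in Epps (1987). List all finite rational vectors as $v^{(1)},v^{(2)},\ldots$. Insert zero vectors where needed, so that $v^{(n)}$ has at most $n$ entries and $\ell^1$ norm at most $n$. With $S_{tn}(\theta)=\sum_{j=0}^{n-1}v_j^{(n)}x_{t-j}(\theta)$, set

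$$Q_T(\theta)=\sum_{n=1}^N2^{-n}\left|\frac1T\sum_{t=1}^Te^{iS_{tn}(\theta)}-\exp\Big\{-\frac1{2T}\sum_{t=1}^TS_{tn}^2(\theta)\Big\}\right|^2. \tag{2.5}$$

Ergodicity gives no rate of convergence for these averages, so we take the size of the penalty from the data. Put

$$R_T(p)=\sup_{\theta\in\Theta_p}\sup_\lambda\Big|\frac1T\sum_{t=1}^Tx_t(\theta)e^{it\lambda}\Big|,\qquad \Lambda_T(A,D)=\kappa(A,D)\,R_T(m(A,D))^{1/2}.$$

The selected model is

$$(\hat A,\hat D)=\arg\min_{A,D}\Big\{\min_{\theta\in\Theta(A,D)}Q_T(\theta)+\Lambda_T(A,D)\Big\}. \tag{2.6}$$

Let $(\hat f,\hat G)$ attain the inner minimum for this model.

**Theorem 2.2.** *Let Assumptions 2.1 and 2.2 hold, and let $\theta_*$ be $L$-regular for the constant $L$ used in (2.6). Then*

$$\lim_{T\to\infty}P(\hat A=A_*,\ \hat D=D_*)=1,$$

*and $\hat f-\hat f(0)\to f_*-f_*(0)$ in probability, uniformly on compact sets.*

Our second criterion keeps the form of a residual sum of squares plus a penalty. Suppose that $p_*\le\bar p$ for a known $\bar p$, and that $\bar p+\lfloor\sqrt T\rfloor$ initial values are available. Let $s$ and $L$ be the smoothness and the bound in Assumption A.1. For disjoint $A,D\subset\{1,\ldots,\bar p\}$, let $\mathcal G_T(A,D)$ consist of the functions

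$$g(x)=\sum_{j\in A\cup D}b_jx_j+\psi(x_D),\qquad |b_j|\le L,\quad\sup|\psi|\le2L.$$

Here $\psi$ vanishes outside $[-\log^2T,\log^2T]^{D}$. This box is divided into equal cubes with sides of order $T^{-1/(2s+|D|)}$, and $\psi$ is a polynomial of degree less than $s$ on each cube. Define $(\tilde A,\tilde D,\tilde f)$ by minimizing

$$\sum_{t=1}^T\{a(B)r_t^g(Y)\}^2+K\log^2T+\kappa(A,D)\frac T{\log T}. \tag{2.7}$$

The minimum is over $(A,D)$, $g\in\mathcal G_T(A,D)$, $1\le K\le\sqrt T$, and polynomials $a$ of degree at most $K$ with $a(0)=1$ and $\sum_j|a_j|\le\log T$.

The next result does not use Assumption 2.1. Assumption A.1 says that $f_*$ is linear plus a bounded function of smoothness $s$, and that the series is stationary with an exponential moment. Assumption A.2 says that the errors follow an infinite-order autoregression whose coefficient tails are $O(K^{-\nu})$. Its innovations are sub-Gaussian martingale differences with conditional densities bounded below on compact sets.

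**Theorem 2.3.** *Let Assumptions A.1 and A.2 hold. Suppose that $1\le p_*\le\bar p$ and that $f_*$ has no common factor. Then $P(\tilde A=A_*,\tilde D=D_*)\to1$. If also $\nu\ge\max(1/2,s/d)$, where $d=|D_*|$, then for every $M>0$,*

$$\inf_{b\in\boldsymbol R}\int_{[-M,M]^{\bar p}}(\tilde f-f_*-b)^2\,dx=O_P\Big((\log T)^{2d+1}\,T^{-\frac{2s}{2s+d}}\Big).$$

**Remark 2.2.** The consistency statements hold for each fixed process, and Example 3.1 shows that they cannot be uniform near linearity. Theorem 2.2 gives no rate, and we make no claim about the cost of computing (2.6). Theorem 2.3 bounds the error in the linear coefficients only at the nonparametric rate. Root-$T$ estimation is not established here.

## 3. Some Examples

In this section $\phi(x)=0.5x/(1+x^2)$, the function used in Example 3.1 of Dong, Gao and Tong (2007). It is bounded by $1/4$ and has Lipschitz constant $1/2$.

**Example 3.1.** Let $e_t$ be independent $N(0,1)$ variables and let $0<|\rho|<1/2$. Compare

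$$Y_t=\phi(Y_{t-2})+u_t,\qquad u_t=\rho u_{t-1}+e_t, \tag{3.1}$$

$$Y_t=\rho Y_{t-1}+\phi(Y_{t-2})+e_t. \tag{3.2}$$

The conditional mean in (3.1) is $\rho Y_{t-1}+\phi(Y_{t-2})-\rho\phi(Y_{t-3})$. A method that is consistent for the conditional mean therefore reports a spurious linear lag and a spurious nonlinear lag. With $L$ large enough, criteria (2.6) and (2.7) select $(\emptyset,\{2\})$ in (3.1) and $(\{1\},\{2\})$ in (3.2), with probability tending to one.

Now replace $\phi$ by $\varepsilon\phi$. Given the same three initial values, the Kullback–Leibler divergence between the two models is at most $T\varepsilon^2\rho^2/32$. No method separates them when $\varepsilon\rho=o(T^{-1/2})$. The information about the linear lag therefore comes from the nonparametric component.

**Example 3.2.** Let $Y_t=0.4Y_{t-1}+\phi(Y_{t-2})+u_t$, where $\{u_t\}$ is Gaussian with a nonzero spectral density that vanishes on an interval. The series is a function of its own infinite past, so it has no innovation and is not strongly mixing. Theorems 2.1 and 2.2 still apply.

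Ergodicity cannot simply be dropped. If $u_t=(-1)^tZ$ with $Z$ normal, the stationary solution of $Y_t=\phi(Y_{t-3})+u_t$ has period two. It then also solves $Y_t=\phi(Y_{t-1})+u_t$.

**Example 3.3.** Let $\sum_{j=0}^44^{-j}Y_{t-j}=\phi(Y_{t-5})+u_t$ with Gaussian errors. This model has five lags and no common factor. Multiplying by $1-B/4$ gives a representation that involves only lags 5 and 6. A penalty proportional to $|A|+|D|$ would favour the longer equation, which is why (2.4) ranks by order first.

## Appendix

Below, $C$ and $c_1,c_2$ denote positive constants in inequalities, and their values may change from line to line. The next two assumptions are used only in Theorem 2.3.

**Assumption A.1.** The process $\{Y_t\}$ is strictly stationary, and $E\exp(\lambda|Y_t|)<\infty$ for some $\lambda>0$. Also $f_*(x)=\sum_{j\in A_*\cup D_*}\beta_jx_j+\psi_*(x_{D_*})$, where $|\beta_j|\le L$. The function $\psi_*$ has Hölder norm of order $s>0$ at most $L$ on the whole space; in particular $\sup|\psi_*|\le L$.

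**Assumption A.2.** The errors $u_t=r_t^{f_*}(Y)$ satisfy $a^*(B)u_t=e_t$, where $a^*_0=1$ and $\sum_{j>K}|a_j^*|=O(K^{-\nu})$ for some $\nu>0$. With $\mathcal F_t=\sigma(Y_j,j\le t)$, we have $E[\exp(\lambda e_t)|\mathcal F_{t-1}]\le\exp(C\lambda^2)$ for all real $\lambda$. The conditional density of $e_t$ given $\mathcal F_{t-1}$ exists and is bounded below by a positive constant on each compact set.

The decay condition covers invertible ARMA errors, for every $\nu$, and stationary long-memory fractional noise, for some $\nu$.

We use three standard facts about Gaussian measures.

**(F1)** A stationary Gaussian process is ergodic if and only if its spectral measure has no atoms, and it is then weakly mixing (Cornfeld, Fomin and Sinai (1982), Chapter 14).

**(F2)** If $(W,X)$ is jointly Gaussian, $X$ is a nondegenerate vector and $h$ is Lipschitz, then $\mathrm{Cov}(W,h(X))=\sum_j\mathrm{Cov}(W,X_j)E[\partial_jh(X)]$ (Stein (1981)).

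**(F3)** The support of a centred Gaussian measure on a separable Banach space is a closed linear subspace (Bogachev (1998), Theorem 3.6.1).

Let $\mathcal S$ be the set of sequences $x$ with $\sum_{j\ge0}\rho^j|x_{-j}|<\infty$ for every $\rho\in(0,1)$. The paths of an integrable stationary process lie in $\mathcal S$ almost surely. Put $\|x\|=\sum_{j\ge0}\eta^j|x_{-j}|$. A function that is Lipschitz for this seminorm depends only on $(x_t,t\le0)$.

**Lemma A.1.** *If $\theta=(f,G)$ is $L$-regular, then $\Psi_\theta(y)=(G(r_t^f(y)))_t$ is a bijection of $\mathcal S$ that commutes with the shift. The zeroth coordinate of its inverse is Lipschitz for $\|\cdot\|$.*

**Proof.** Properties (a) and (c) show that $\Psi_\theta$ maps $\mathcal S$ into itself. Take $y,y'\in\mathcal S$, set their coordinates to zero at times $t\le-n$, and apply (2.2). The terms at the $p(f)$ times following $-n$ tend to zero as $n\to\infty$. Hence (2.2) holds on $\mathcal S$. This gives injectivity and the Lipschitz bound.

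Given $x\in\mathcal S$, let $y^{(n)}$ vanish for $t\le-n$ and solve $r_t^f(y^{(n)})=G^{-1}(x_t)$ for $t>-n$. By (2.2), $y^{(n)}$ converges coordinatewise to a solution $y$ of $\Psi_\theta(y)=x$. Comparison with the zero sequence gives $|y_t|\le C\sum_j\eta^j(1+|x_{t-j}|)$, so $y\in\mathcal S$. ∎

**Lemma A.2.** *Let $\Phi$ be a bijection of $\mathcal S$ that commutes with the shift. Suppose that the zeroth coordinates of $\Phi$ and $\Phi^{-1}$ are Lipschitz for $\|\cdot\|$. Suppose also that their partial derivatives in $x_0$, denoted by $J$ and $\tilde J$, exist, are positive and are continuous for $\|\cdot\|$. Let $\xi$ and $\tilde\xi=\Phi(\xi)$ both be centred stationary Gaussian processes, and let the spectral measure of $\xi$ have infinite support. Then there is a series $c(z)=\sum_{j\ge0}c_jz^j$, with $c_0>0$ and $c_j=O(\eta^j)$, such that $\Phi(x)=c(B)x$ for every $x\in\mathcal S$.*

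The two processes are not assumed to be jointly Gaussian.

**Proof.** Let $\gamma,\tilde\gamma$ be the two covariance functions and $F,\tilde F$ the spectral measures. Let $\zeta$ be independent standard Gaussian white noise. Put $\xi_t^{(n)}=\xi_t+\zeta_t/n$ for $-n\le t\le0$, and $\xi_t^{(n)}=0$ otherwise. Then $E\|\xi^{(n)}-\xi\|^2\to0$. By (F2), for every $t$,

$$E[\Phi_0(\xi^{(n)})\,\xi_{-t}]=\sum_{j=0}^nc_j^{(n)}\gamma(t-j).$$

The coefficients do not depend on $t$. They satisfy $|c_j^{(n)}|\le C\eta^j$ and $c_0^{(n)}=EJ(\xi^{(n)})$. Pass to a subsequence along which each coefficient converges. Since $J$ is bounded and continuous, we obtain $c_j=O(\eta^j)$ with $c_0=EJ(\xi)$. The same argument for $\Phi^{-1}$ gives $\tilde c_j=O(\eta^j)$ with $\tilde c_0=E\tilde J(\tilde\xi)$. Together,

$$\sum_{j\ge0}c_j\gamma(t-j)=E[\tilde\xi_t\xi_0]=\sum_{j\ge0}\tilde c_j\tilde\gamma(t+j),\qquad t\in\boldsymbol Z. \tag{A.1}$$

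Changing $x_0$ leaves $\Phi_t(x)$ unchanged for $t<0$. The chain rule therefore gives $\tilde J(\Phi(x))=1/J(x)$. By the Cauchy–Schwarz inequality,

$$c_0\tilde c_0=E[J(\xi)]\,E[1/J(\xi)]\ge1. \tag{A.2}$$

By the uniqueness of Fourier coefficients, (A.1) says that $c(e^{-i\lambda})F(d\lambda)=\tilde c(e^{i\lambda})\tilde F(d\lambda)$. Put $k(z)=c(z)\tilde c(z)=\sum_{j\ge0}k_jz^j$. Multiplying by $\tilde c(e^{-i\lambda})$ gives

$$k(e^{-i\lambda})F(d\lambda)=|\tilde c(e^{-i\lambda})|^2\tilde F(d\lambda). \tag{A.3}$$

The right side is real, so $\sum_jk_j\sin j\lambda$ vanishes on the support of $F$. This function is real analytic, and the support is an infinite subset of the circle. Hence it vanishes identically, and $k$ is the constant $c_0\tilde c_0$.

By (A.1), $\xi_0-\tilde c(B)\tilde\xi_0$ is uncorrelated with every $\tilde\xi_t$. Using (A.3),

$$E\{\xi_0-\tilde c(B)\tilde\xi_0\}^2=\gamma(0)-\int|\tilde c(e^{-i\lambda})|^2\tilde F(d\lambda)=(1-c_0\tilde c_0)\gamma(0).$$

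In view of (A.2), we have $k\equiv1$ and $\xi=\tilde c(B)\tilde\xi$ almost surely. Applying $c(B)$ gives $\Phi(\xi)=c(B)\xi$ almost surely.

It remains to pass to every $x$. Regard $(\xi_t,t\le0)$ as a Gaussian element of the weighted $\ell^1$ space with norm $\|\cdot\|$. A continuous linear functional on this space has coefficients $b_j=O(\eta^j)$, and its variance is $\int|\sum_jb_je^{-ij\lambda}|^2F(d\lambda)$. By analyticity, this is zero only if $b=0$. By (F3) and the Hahn–Banach theorem, the law has full support. The Lipschitz function $\Phi_0(x)-c(B)x_0$ thus vanishes on a dense set, and hence on $\mathcal S$. ∎

**Proof of Theorem 2.1.** (i) Add constants to $G_*$ and $\tilde G$ so that both Gaussian processes are centred, and take $L$ large enough for both pairs. Put $\Phi=\Psi_{(g,\tilde G)}\circ\Psi_{\theta_*}^{-1}$. With $y=\Psi_{\theta_*}^{-1}(x)$, we have

$$J(x)=\tilde G'(r_0^g(y))\big/G_*'(r_0^{f_*}(y)),$$

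and $\tilde J$ has the symmetric form. Lemma A.1 shows that $\Phi$ meets the conditions of Lemma A.2. By (F1), the spectral measure of $\xi$ has infinite support. Hence

$$\tilde G(r^g(y))=c(B)\,G_*(r^{f_*}(y))\qquad\text{for all }y\in\mathcal S. \tag{A.4}$$

Let $H=G_*^{-1}$, $\tilde H=\tilde G^{-1}$ and $\mu=\sum_{j\ge1}c_jx_{-j}$. Then (A.4) gives

$$\tilde H(c_0x_0+\mu)-H(x_0)=(f_*-g)(y_{-1},y_{-2},\ldots),$$

and the right side does not depend on $x_0$. If $c$ is constant, then $\mu=0$, and setting $x_0=0$ shows that $f_*-g$ is constant.

If $c$ is not constant, then $\mu$ takes every real value. Differentiating gives $c_0\tilde H'(c_0x_0+\mu)=H'(x_0)$ for all $x_0$ and $\mu$, so $H$ and $\tilde H$ are affine. After rescaling $c$, (A.4) says that $r^g-c(B)r^{f_*}$ is constant. Thus $V_g=cV_{f_*}$.

By Assumption 2.2, the members of $V_{f_*}$ have no common zero. So there are $P_i\in V_{f_*}$ and polynomials $U_i$ with $\sum_iU_iP_i=1$. Then $c=\sum_iU_i\cdot(cP_i)$ is a polynomial, and $p(g)=p_*+\deg c>p_*$.

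(ii) Now $G_*$ is affine, and the greatest common divisor $c$ of $V_{f_*}$ has degree $k\ge1$. Since $V_{f_*}$ contains a polynomial with a nonzero constant term, we may take $c(0)=1$. For $y$ vanishing at all sufficiently negative times, let $w_t(y)$ be the coefficient of $z^t$ in the formal series

$$c(z)^{-1}\sum_j\{r_j^{f_*}(y)-r_j^{f_*}(0)\}z^j.$$

Changing $y_j$ by $\delta$ adds to this series $z^j$ times a polynomial of degree at most $p_*-k$ with constant term $\delta$. Hence $w_t(y)-y_t$ depends only on $y_{t-1},\ldots,y_{t-p_*+k}$. The construction commutes with the shift, so $w=r^g$ for a function $g$ of order at most $p_*-k$.

This $g$ is Lipschitz, being a finite linear combination of coordinates and values of $f_*$. Moreover $r^{f_*}-c(B)r^g$ is constant, and this holds for all sequences because it involves finitely many coordinates. It follows that $g$ inherits (2.2), with a larger $L$. Also $V_g=V_{f_*}/c$ has no common zero.

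Let $y$ vanish for $t<0$ and be such that $r^{f_*}(y)-r^{f_*}(0)$ is a unit impulse at time $0$. By (2.2), $y_t$ decays geometrically. So does $r_t^g(y)-r_t^g(0)$, whose generating function is $1/c$. Hence $c$ has no zero in the closed unit disc. Up to a constant, $r^g(Y)$ therefore equals $c(B)^{-1}r^{f_*}(Y)$, which is Gaussian, ergodic and nondegenerate. The function $g$ and the identity map form the required representation. ∎

**Lemma A.3.** *Let Assumption 2.1 hold, with $\theta_*$ being $L$-regular.*

(i) *For each $p$, almost surely $Q_T$ converges uniformly on $\Theta_p$ to a continuous nonrandom function $Q$. If $Q(\theta)=0$, then $\theta$ is a representation.*

(ii) *For each $p$, $R_T(p)\to0$ almost surely.*

(iii) *$Q_T(\theta_*)/R_T(p_*)^{1/2}\to0$ in probability.*

**Proof.** By Lemma A.1, $Y=\Psi_{\theta_*}^{-1}(\xi)$, so $Y$ is ergodic and weakly mixing by (F1). By the Arzelà–Ascoli theorem, $\Theta_p$ and $\Theta(A,D)$ are compact under locally uniform convergence. On $\Theta_p$, the variable $x_t(\theta)$ is continuous in $\theta$ and is bounded by the square integrable variable $C(1+\max_{0\le j\le p+1}|Y_{t-j}|)$. By dominated convergence, the expected oscillations of $x_t$, $e^{iS_{tn}}$ and $S_{tn}^2$ over a ball in $\Theta_p$ tend to zero with its radius. A finite cover and the ergodic theorem therefore reduce the convergence claims in (i) and (ii) to the case of a fixed $\theta$.

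(i) The $n$th term of (2.5) is at most $4\cdot2^{-n}$. Hence the limit is

$$Q(\theta)=\sum_{n\ge1}2^{-n}\big|Ee^{iS_{0n}(\theta)}-\exp\{-ES_{0n}^2(\theta)/2\}\big|^2,$$

which is continuous. If $Q(\theta)=0$, the characteristic functions of $\{x_t(\theta)\}$ are Gaussian at all rational arguments, and hence everywhere. Put $\tilde\xi_t=G(r_t^f(Y))$. By ergodicity, $\tilde\xi_t-E\tilde\xi_t$ is the $L^2$ limit of $\tilde\xi_t-n^{-1}\sum_{j=1}^n\tilde\xi_{t-j}$. These are linear combinations of the $x_j(\theta)$, so $\tilde\xi$ is a Gaussian process.

(ii) We use the van der Corput argument from the uniform Wiener–Wintner theorem (see Assani (2003)). Fix $\theta$ and $k$. Replacing $x_te^{it\lambda}$ by $k^{-1}\sum_{j=1}^kx_{t+j}e^{i(t+j)\lambda}$ changes its average over $t\le T$ by $o(1)$, almost surely and uniformly in $\lambda$. The Cauchy–Schwarz inequality and the ergodic theorem give

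$$\limsup_{T\to\infty}\ \sup_\lambda\Big|\frac1T\sum_{t=1}^Tx_te^{it\lambda}\Big|^2\le\frac1{k^2}\sum_{j,l=1}^k|E[x_jx_l]|.$$

Since $Ex_t=0$, weak mixing makes the right side tend to zero as $k\to\infty$.

(iii) Now $x_t=x_t(\theta_*)=\xi_t-\xi_{t-1}$ is Gaussian. Let $F_x$ be its spectral measure, and put

$$\omega_T=\max_\lambda E\Big|\frac1T\sum_{t=1}^Tx_te^{it\lambda}\Big|^2.$$

Then $0<\omega_T\le Ex_0^2$. Let $\gamma_n$ be the covariance function of $S_{tn}(\theta_*)$. Its spectral measure is at most $n^2F_x$, so

$$\frac1{T^2}\sum_{t,l=1}^T\gamma_n(t-l)^2\le n^4\iint\Big|\frac1T\sum_{t=1}^Te^{it(\lambda+\lambda')}\Big|^2F_x(d\lambda')F_x(d\lambda)\le Cn^4\omega_T.$$

By Gaussianity, $\mathrm{Cov}(S_{tn}^2,S_{ln}^2)=2\gamma_n(t-l)^2$ and

$$|\mathrm{Cov}(e^{iS_{tn}},e^{iS_{ln}})|=|e^{\gamma_n(t-l)-\gamma_n(0)}-e^{-\gamma_n(0)}|\le|\gamma_n(t-l)|.$$

The two averages in the $n$th term of (2.5) therefore have variances at most $Cn^2\omega_T^{1/2}$ and $Cn^4\omega_T$. The term vanishes when the averages are replaced by their means. Hence $EQ_T(\theta_*)\le C\omega_T^{1/2}$.

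At a frequency that attains $\omega_T$, the real or the imaginary part of $T^{-1}\sum_tx_te^{it\lambda}$ is normal with variance at least $\omega_T/2$. Thus $P\{R_T(p_*)\le\varepsilon\omega_T^{1/2}\}\le2\varepsilon$ for every $\varepsilon>0$. It follows that $Q_T(\theta_*)/R_T(p_*)=O_P(1)$, and (ii) completes the proof. ∎

**Proof of Theorem 2.2.** Put $\kappa_*=\kappa(A_*,D_*)$. By Lemma A.3, the criterion at $(A_*,D_*)$ is at most $\{\kappa_*+o_P(1)\}R_T(p_*)^{1/2}$, which tends to zero in probability.

If $\kappa(A,D)>\kappa_*$, then $m(A,D)\ge p_*$. Since $R_T(p)$ is nondecreasing in $p$, the criterion at $(A,D)$ is at least $(\kappa_*+1)R_T(p_*)^{1/2}$. With probability tending to one, all these candidates are excluded at once.

Only finitely many other candidates have $\kappa(A,D)\le\kappa_*$, and they satisfy $m(A,D)\le p_*$. For none of them does $f_*$ have the form (2.1). Indeed, that would imply $D\supset D_*$ and $A\cup D\supset A_*\cup D_*$, and hence $\kappa(A,D)>\kappa_*$ unless $(A,D)=(A_*,D_*)$. By Theorem 2.1(i), $\Theta(A,D)$ contains no representation. By Lemma A.3(i) and compactness, the minimum of $Q_T$ over $\Theta(A,D)$ has a positive limit. These candidates are excluded too.

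Finally, $Q(\hat f,\hat G)\to0$ in probability. At every zero of $Q$ in the compact set $\Theta(A_*,D_*)$, the function $f-f_*$ is constant. This gives the last assertion. ∎

For Theorem 2.3 we need a quantitative form of identification. Write $p=p_*$. Let $v_M(h)$ be the variance of a function $h$ under the uniform law on $[-M,M]^p$. In (2.3), take all the $y_j$ and $y_0'$ to be independent and uniform on $[-M,M]$, using the same draw for $g$ and $f_*$. For a power series $U$, let $|U|$ be the Euclidean norm of its coefficients of orders $0,\ldots,2p$.

**Lemma A.4.** *Let $f_*$ be continuous, of order $p\ge1$, with no common factor, and let $M$ be large enough. Let $g$ be a measurable function of $p$ arguments, bounded by $C_0$ on $[-M,M]^p$. For a series $a$ with $a(0)=1$, put $\delta^2=E|aP^g-a^*P^{f_*}|^2$. Then*

$$|a-a^*|\le C\delta\qquad\text{and}\qquad v_M(g-f_*)\le C\delta^2,$$

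*where $C$ depends only on $f_*$, $a^*$, $M$ and $C_0$.*

**Proof.** A real vector space is not a finite union of proper subspaces. So $V_{f_*}$ contains a polynomial $P_1$ of degree $p$ with $P_1(0)=1$. It also contains a polynomial $P_2$ that vanishes at none of the zeros of $P_1$.

Take $M$ so large that the response polynomials of sequences with values in $[-M,M]$ span $V_{f_*}$. By continuity, no nonzero linear functional on $V_{f_*}$ annihilates $P^{f_*}$ almost surely. Hence $P_i=E[\chi_iP^{f_*}]$ for some bounded random variables $\chi_1,\chi_2$.

Put $\tilde P_i=E[\chi_iP^g]$. These polynomials have bounded coefficients and degree at most $p$. They satisfy $\tilde P_1(0)=1$ and

$$|a\tilde P_i-a^*P_i|\le C\delta,\qquad i=1,2. \tag{A.5}$$

Eliminating $a$ and dividing by $a^*$ gives $|P_1\tilde P_2-P_2\tilde P_1|\le C\delta$. With $U_i=\tilde P_i-P_i$, this reads $|P_1U_2-P_2U_1|\le C\delta$.

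Consider the linear map $(U_1,U_2)\mapsto P_1U_2-P_2U_1$ on pairs of polynomials of degree at most $p$ with $U_1(0)=0$. Its values have degree at most $2p$. If the value is zero, then $P_1$ divides $U_1$, which forces $U_1=0$ and then $U_2=0$. The map is thus injective, and so $|U_1|\le C\delta$.

By (A.5), $|(a-a^*)\tilde P_1|\le C\delta$. Dividing by $\tilde P_1$ proves the first bound. The identity

$$a^*(P^g-P^{f_*})=(aP^g-a^*P^{f_*})-(a-a^*)P^g$$

now gives $E|P^g-P^{f_*}|^2\le C\delta^2$. For $1\le k\le p$, the $k$th coefficient of $P^g-P^{f_*}$ is, up to sign, the change in $g-f_*$ when its $k$th argument is resampled. The inequality of Efron and Stein (1981) bounds the variance by half the sum of the mean squares of these changes. ∎

**Proof of Theorem 2.3.** Fix a large $M$. For given $(g,a)$, put

$$\Delta_t=a(B)r_t^g(Y)-a^*(B)r_t^{f_*}(Y).$$

This variable is $\mathcal F_{t-1}$-measurable, because $Y_t$ cancels. The sum of squares in (2.7) is $RSS=\sum_t(e_t+\Delta_t)^2$. The piecewise polynomials used for $D$ form a space of dimension

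$$J_D\le C(\log T)^{2|D|}T^{|D|/(2s+|D|)}.$$

*Step 1: a conditional lower bound.* Suppose that $m(A,D)\le p$, and put $n=3p$. Fix the observations up to time $t-n-1$, and regard $\Delta_t$ as a function of the window $(Y_{t-n},\ldots,Y_{t-1})$. Let $\bar E$ denote integration of the window under the uniform law on $[-M,M]^n$.

For $1\le k\le2p$, resampling $Y_{t-k}$ changes $\Delta_t$ by the $k$th coefficient of $aP^g-a^*P^{f_*}$. This coefficient involves only coordinates in the window, and it is bounded by $C|a|$, where $|a|\ge1$. The coefficient of order zero vanishes. Since $(b-b')^2\wedge1\le2(b^2\wedge1)+2(b'^2\wedge1)$, we obtain $\bar E[\Delta_t^2\wedge1]\ge c_1\delta^2/|a|^2$. By Lemma A.4, $|a|\le C(1+\delta)$ and $v_M(g-f_*)\le C(\delta^2\wedge1)$. Hence

$$\bar E[\Delta_t^2\wedge1]\ge c_1v_M(g-f_*).$$

Define the stationary, almost surely finite, $\mathcal F_{t-n-1}$-measurable variable

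$$W_t=\max_{1\le j\le p}|Y_{t-n-j}|+\sum_{k=1}^n\ \sum_{j>n-k}|a_j^*u_{t-k-j}|.$$

If $W_t\le w$ and the window lies in $[-M,M]^n$, then $e_{t-n},\ldots,e_{t-1}$ are bounded by a constant. By Assumption A.2, the conditional density of the window is then bounded below on this cube. Thus, for some $c_2>0$ depending on $w$,

$$E[\Delta_t^2\wedge1\,|\,\mathcal F_{t-n-1}]\ge c_2\,1\{W_t\le w\}\,v_M(g-f_*). \tag{A.6}$$

By Markov's inequality, with probability at least $1-2P(W_0>w)$ we have $W_t\le w$ for at least $T/2$ values of $t$.

*Step 2: uniformity.* For fixed $(g,a)$ and $x>0$, the sub-Gaussian exponential supermartingale gives

$$P\Big(\Big|2\sum_te_t\Delta_t\Big|>\frac12\sum_t\Delta_t^2+x\Big)\le2e^{-c_1x}. \tag{A.7}$$

A variable $Z\in[0,1]$ satisfies $Ee^{-Z}\le e^{-EZ/2}$. Applying this conditionally along each residue class modulo $n$ gives

$$P\Big(\sum_t\Delta_t^2<\frac12\sum_tE[\Delta_t^2\wedge1\,|\,\mathcal F_{t-n-1}]-x\Big)\le ne^{-x/n}. \tag{A.8}$$

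For each $(A,D,K)$, take a $T^{-3}$-net of the parameters, in the supremum norm for $\psi$ and the $\ell^1$ norm for $b$ and $a$. The logarithm of its size is at most $C(J_D+K)\log T$. With probability tending to one, all the observations are bounded by $\log^2T$. On that event, moving to the nearest net point changes $RSS$ by $o(1)$. It also changes $Tv_M(g-f_*)$ by $o(1)$.

Apply (A.7) and (A.8) at all net points, with $x$ a large multiple of $(J_D+K)\log T$, and use (A.6). For every $\varepsilon>0$ we obtain constants such that, for large $T$ and with probability at least $1-\varepsilon$, all $(A,D,K,g,a)$ satisfy

$$RSS+K\log^2T-\sum_te_t^2\ \ge\ \begin{cases}c_1Tv_M(g-f_*)-CJ_D\log T,&m(A,D)\le p,\\ -CJ_D\log T,&m(A,D)>p.\end{cases} \tag{A.9}$$

*Step 3: comparison with the true model.* Local Taylor expansion gives a function $g\in\mathcal G_T(A_*,D_*)$ within $CT^{-s/(2s+d)}$ of $f_*$ on the box. Let $a$ be $a^*$ truncated at degree $K$, which is admissible for large $T$. Then

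$$\sum_t\Delta_t^2=O_P\big(T^{d/(2s+d)}+TK^{-2\nu}\big).$$

By (A.7), the minimum of the left side of (A.9) in the true model is at most $O_P(\tau_T)$, where

$$\tau_T=T^{d/(2s+d)}+\min_{1\le K\le\sqrt T}\big(K\log^2T+TK^{-2\nu}\big).$$

Both $\tau_T$ and every $J_D\log T$ are $o(T/\log T)$. By (A.9), the candidates with $\kappa(A,D)>\kappa_*$ are therefore excluded with probability tending to one.

As in the proof of Theorem 2.2, every other incorrect candidate has $m(A,D)\le p$, and $f_*$ is not of the form (2.1) for it. For large $M$, the same is true on $[-M,M]^p$. The square integrable functions of that form make up a closed subspace of $L^2([-M,M]^p)$, which contains the constants. By continuity, $f_*$ is not in this subspace. Hence $v_M(g-f_*)$ is bounded away from zero on $\mathcal G_T(A,D)$. The penalty is $o(T)$, so (A.9) excludes these candidates as well.

On the event that the true model is selected, (A.9) gives

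$$Tv_M(\tilde f-f_*)=O_P(\tau_T+J_{D_*}\log T).$$

By Remark 2.1, $d\ge1$. If $\nu\ge\max(1/2,s/d)$, take $K=\lfloor T^{1/(1+2\nu)}\rfloor$. The right side is then $O_P\{(\log T)^{2d+1}T^{d/(2s+d)}\}$. This proves the stated rate for all large $M$, and hence for every $M$. ∎
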